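\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}

\title{\Large Tight Dependence on the Number of Objectives for\\
Stochastic Multi-Gradient Descent and Its Momentum Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chen2026} showed that stochastic multi-gradient descent (SMG), MoCo and MoCo+, run with exact common-descent steps, attain the convergence exponents of their single-objective counterparts. This note determines how far those bounds can be improved in the number of objectives $M$. Assume $L$-smooth sample losses, gradient variance at most $\sigma^2$ per objective, initial gaps at most $\Delta$, $M\geq12$, and $\eps\leq\frac1{10}\min\{\sigma,\sqrt{L\Delta}\}$. To bring the expected squared Pareto-stationarity measure down to $\eps^2$, optimally tuned MoCo+ needs
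\[
 \Theta\Big(\frac{M\sigma^2}{\eps^2}+\sqrt{M\log M}\,\frac{L\Delta\sigma}{\eps^3}\Big)
\]
samples in the worst case. The earlier analysis gives $M$ in place of $\sqrt{M\log M}$. The lower bound uses one problem on the real line whose empirical objectives are identical and convex. It covers every step rule that conflicts with no estimated gradient and has stepsize at most $2/L$. Batch sizes and momentum coefficients may be chosen adaptively before each batch is drawn.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{One gradient estimate with the wrong sign stops a non-conflicting method. Rare outliers make each renewal of the estimates cost order $M\sigma^2/\eps^2$ samples. Between renewals, the errors created by moving limit the distance that the method can travel.}}
\medskip

Under mean-square smoothness alone, the tight factor becomes $M$. For SMG, and for MoCo with stepsize at most $2/L$ times its momentum coefficient, the tight complexity is $\Theta(ML\Delta\sigma^2\eps^{-4})$.
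\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 90C29, 90C15, 90C26, 90C60.

\noindent{\bf Keywords:} multi-objective optimization, Pareto stationarity, variance reduction, momentum, sample complexity, lower bounds.

\section{Introduction}

In multi-objective optimization, one would like each update to help all $M$ objectives. The multi-gradient descent algorithm (MGDA) does this by moving against the shortest vector in the convex hull of their gradients \citep{fliege2000,desideri2012}. When gradients are sampled, MGDA must be applied to estimates. SMG uses mini-batch means \citep{liu2024}, MoCo uses exponential averages \citep{fernando2023}, and MoCo+ uses the STORM recursion \citep{cutkosky2019,fernando2024}.

\citet{chen2026} analyzed all three estimators with exact MGDA steps. Up to logarithms, the resulting sample complexities have the single-objective orders $\eps^{-4}$, $\eps^{-4}$ and $\eps^{-3}$. They also carry the factors $M$, $M^{3/2}$ and $M$, respectively. Each sample already supplies a gradient for every objective, so these factors come on top of the cost of evaluating $M$ gradients.

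This note shows that, for $M\geq12$, small $\eps$, and stepsize ranges containing those of \citet{chen2026}, the correct factors are
\[
 M\ \text{ for SMG},\qquad M\ \text{ for MoCo},\qquad \sqrt{M\log M}\ \text{ for MoCo+}.
\]
Thus both momentum bounds can be improved polynomially, but a polynomial gap to the single-objective complexity remains. The main contribution is the lower bound. It permits any non-conflicting step in place of MGDA, and adaptive choices of all parameters. In particular, it also applies when the estimator is SARAH, SPIDER or PAGE with sampled batches. It concerns these families of methods, and is not a lower bound for every algorithm.

Section~\ref{sec:setting} defines the methods and proves four lemmas. Section~\ref{sec:main} gives the matching bounds, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:comparison} compares the bounds with the previous ones, Appendix~\ref{app:mss} treats mean-square smoothness, and Appendix~\ref{app:median} shows that a nonlinear estimator avoids the polynomial factor.

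\section{Problem setting and notation}
\label{sec:setting}

Let $S$ be a finite dataset, with repetitions allowed. Let $f_{z,m}:\R^p\to\R$ be the loss of $z\in S$ for objective $m\in[M]:=\{1,\ldots,M\}$, where $M\geq2$. A batch $Z$ consists of independent uniform draws from $S$. We write $f_{S,m}$ and $f_{Z,m}$ for the average losses, and $\nabla F_S$ and $\nabla F_Z$ for the $p\times M$ matrices of their gradients. For a matrix $A$ with columns $a_m$, put
\[
 \|A\|_{(q)}:=\Big(\sum_m\|a_m\|^q\Big)^{1/q},\qquad
 \|A\|_{(\infty)}:=\max_m\|a_m\|,
\]
where $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants whose values may change. The symbols $O$, $\Theta$ and $\asymp$ hide only absolute constants.

\begin{definition}[Pareto-stationarity measure]
The squared Pareto-stationarity (PS) measure $R_S(x)$ is the squared distance from the origin to $\operatorname{conv}\{\nabla f_{S,m}(x):m\in[M]\}$.
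\end{definition}

\subsection{Gradient estimators and non-conflicting steps}

A method draws batches $Z_t$ of sizes $b_t$ and maintains a matrix $Y_t=[y_{t,1},\ldots,y_{t,M}]$. It starts from $Y_0=\nabla F_{Z_0}(x_0)$ and uses one of the recursions
\begin{align}
 \text{MoCo:}\quad Y_{t+1}&=(1-\gamma_{t+1})Y_t+\gamma_{t+1}\nabla F_{Z_{t+1}}(x_{t+1}),\label{eq:moco}\\
 \text{MoCo+:}\quad Y_{t+1}&=\nabla F_{Z_{t+1}}(x_{t+1})+(1-\gamma_{t+1})\big(Y_t-\nabla F_{Z_{t+1}}(x_t)\big).\label{eq:mocop}
\end{align}
Both reduce to SMG when $\gamma_t\equiv1$. The \emph{exact MGDA step} is $x_{t+1}=x_t+\alpha_td_t$, where $-d_t$ is the shortest vector in the convex hull of the columns of $Y_t$. Our upper bounds use this step. Our lower bounds allow the following larger class.

\begin{definition}[Non-conflicting method]
\label{def:method}
In round $t\geq0$, the method either halts or chooses a step $\delta_t$, a coefficient $\gamma_{t+1}\in[0,1]$ and a batch size $b_{t+1}\geq1$. These choices may depend on $Z_0,\ldots,Z_t$, on an independent random seed, and on full knowledge of the problem. They must satisfy
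\begin{equation}
 \langle y_{t,m},\delta_t\rangle\leq0\ \ \text{for all }m,\qquad
 \|\delta_t\|\leq\bar\alpha_t\|Y_t\|_{(\infty)},\qquad
 \bar\alpha_t:=\begin{cases}2/L&\text{for MoCo+},\\ 2\gamma_{t+1}/L&\text{for MoCo}.\end{cases}
 \label{eq:admissible}
\end{equation}
The method then sets $x_{t+1}=x_t+\delta_t$, draws $Z_{t+1}$, and computes $Y_{t+1}$. It has \emph{budget} $N$ if $\sum_{t\geq0}b_t\leq N$ always, and it outputs one of its iterates.
\end{definition}

Exact MGDA steps with $\alpha_t\leq\bar\alpha_t$ satisfy \eqref{eq:admissible}. \citet{chen2026} requires $\alpha_t\leq1/(2L)$, and for MoCo also $\alpha_t\leq\gamma_{t+1}/(\sqrt{24M}L)$, so every schedule analyzed there is included. Taking $\gamma_t\in\{0,1\}$ in \eqref{eq:mocop} gives the sampled-batch versions of SARAH, SPIDER and PAGE \citep{nguyen2017,fang2018,li2021}.

\begin{assumption}[Smooth sample losses]
\label{ass:smooth}
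Each $\nabla f_{z,m}$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Initial gap and variance]
\label{ass:variance}
For all $m$ and $x$, we have $f_{S,m}(x_0)-\inf f_{S,m}\leq\Delta$ and $\E_z\|\nabla f_{z,m}(x)-\nabla f_{S,m}(x)\|^2\leq\sigma^2$, where $z$ is uniform on $S$.
\end{assumption}

\subsection{Auxiliary lemmas}

The first two lemmas serve the upper bounds. Lemma~\ref{lem:descent} is the argument of \citet[Corollary~3]{chen2026}, with the largest column error in place of the Frobenius norm.

\begin{lemma}[From estimation error to stationarity]
\label{lem:descent}
Let each $f_{S,m}$ be $L$-smooth with initial gap at most $\Delta$. Take $T$ exact MGDA steps with constant stepsize $0<\alpha\leq1/(2L)$. Suppose that $Y_t-\nabla F_S(x_t)=P_t+D_t$, where
\[
 \E\|P_t\|_{(\infty)}^2\leq\nu\ \text{ for all }t,\qquad
 \sum_{t<T}\E\|D_t\|_{(\infty)}^2\leq\frac18\sum_{t<T}\E\|d_t\|^2<\infty.
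\]
If $\tau$ is independent and uniform on $\{0,\ldots,T-1\}$, then $\E R_S(x_\tau)\leq20\Delta/(\alpha T)+24\nu$.
\end{lemma}

\begin{proof}
Put $E_t=P_t+D_t$ and $G=\sum_{t<T}\E\|d_t\|^2$. The hypotheses give $\sum_{t<T}\E\|E_t\|_{(\infty)}^2\leq2T\nu+G/4$. The projection inequality $\langle y_{t,m},d_t\rangle\leq-\|d_t\|^2$, smoothness and Young's inequality give
\[
 f_{S,m}(x_{t+1})\leq f_{S,m}(x_t)-\tfrac\alpha4\|d_t\|^2+\tfrac\alpha2\|E_t\|_{(\infty)}^2.
\]
Summing yields $G\leq8\Delta/\alpha+8T\nu$. Every convex combination of the columns of $E_t$ has norm at most $\|E_t\|_{(\infty)}$, so $R_S(x_t)\leq2\|d_t\|^2+2\|E_t\|_{(\infty)}^2$. Hence $\sum_{t<T}\E R_S(x_t)\leq\frac52G+4T\nu\leq20\Delta/\alpha+24T\nu$.
\end{proof}

The next inequality is classical \citep{pinelis1994,juditsky2008}.

\begin{lemma}[Smoothness of the mixed norm]
\label{lem:norm}
Let $q\geq2$, let $A$ be a fixed matrix, and let $H$ be a bounded random matrix with mean zero. Then $\E\|A+H\|_{(q)}^2\leq\|A\|_{(q)}^2+(q-1)\E\|H\|_{(q)}^2$.
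\end{lemma}

\begin{proof}
The function $\|\cdot\|_{(q)}^2$ is continuously differentiable. Since $s\mapsto s^{2/q}$ is concave, its second derivative at $A\neq0$ in direction $H$ is at most $2(q-1)\|A\|_{(q)}^{2-q}\sum_m\|a_m\|^{q-2}\|h_m\|^2$. By H\"older's inequality, this is at most $2(q-1)\|H\|_{(q)}^2$. Apply Taylor's formula and take expectations.
\end{proof}

The remaining two lemmas serve the lower bound. The first constructs noise that is slow to average out in every coordinate at once, however the averaging weights are chosen.

Fix $g>0$, $B\geq1$ and an integer $K\geq1$. Independently choose a uniform block index in $[K]$, a uniform point $\vartheta$ on the unit sphere of $\R^5$, and a uniform $U\in[0,1]$. Let $\eta\in(\R^5)^K$ equal $\varrho\vartheta$ in the chosen block and zero elsewhere, where
\begin{equation}
 \varrho:=5gB^{1/3}\max\{U,1/B\}^{-2/3}.
 \label{eq:spike}
\end{equation}
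For $v=(v^1,\ldots,v^K)\in(\R^5)^K$, define
\[
 \Psi(v):=B\min\Big\{1,\ \Big(\frac{5g}{\max_j\|v^j\|}\Big)^3\Big\},\qquad\Psi(0):=B.
\]

\begin{lemma}[One sample adds only a constant to the potential]
\label{lem:spike}
Each coordinate of $\eta$ has mean zero and variance at most $20g^2B/K$. If $\bar\eta$ is the mean of $b$ independent copies of $\eta$, then for every $v$ and $\gamma\in[0,1]$,
\begin{equation}
 \E\Psi\big((1-\gamma)v+\gamma\bar\eta\big)\leq(1-\gamma)\Psi(v)+64b.
 \label{eq:potential}
\end{equation}
\end{lemma}

\begin{proof}
We have $\E\max\{U,1/B\}^{-4/3}=4B^{1/3}-3$, so $\E\varrho^2\leq100g^2B$. The first claim follows by symmetry among the $5K$ coordinates.

We first prove \eqref{eq:potential} for $b=1$ and $\gamma=a\in(0,1]$; the case $\gamma=0$ is trivial. Newton's theorem in $\R^5$ \citep[Theorem~9.7]{lieb2001} states that
\[
 \E\|u+r\vartheta\|^{-3}=\max\{\|u\|,r\}^{-3}\qquad(u\in\R^5,\ r>0).
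\]
The function $\Psi$ is the minimum of $B$ and the $K$ functions $B(5g)^3\|v^j\|^{-3}$. Condition on $U$ and the block index, and bound the expected minimum by the minimum of the expectations. With $y:=\Psi((1-a)v)\leq B$, this gives
\begin{equation}
 \E\Psi\big((1-a)v+a\eta\big)\leq\E\min\big\{y,\ a^{-3}\max\{U,1/B\}^2\big\}.
 \label{eq:newton}
\end{equation}
If $a\leq1/B$, the right side is at most $y\leq(1-4a)y+4$. If $a>1/B$, the second entry of the minimum is at most $16/a$ on the event $\{U\leq4a\}$, whose probability is $\min\{1,4a\}$. In both cases the right side of \eqref{eq:newton} is at most
\[
 \max\{0,1-4a\}\,y+64\leq(1-a)^4y+64\leq(1-a)\Psi(v)+64,
\]
where the last step uses $(1-a)^3\Psi((1-a)v)\leq\Psi(v)$.

For general $b$, the vector $(1-\gamma)v+\gamma\bar\eta$ results from $b$ single-sample updates with coefficients $a_i=(\gamma/b)/(1-\gamma+i\gamma/b)$. These satisfy $\prod_{i=1}^b(1-a_i)=1-\gamma$. Iterating the single-sample bound proves \eqref{eq:potential}.
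\end{proof}

The last lemma says that confining $K$ martingales restricts their small increments more than confining one, by a factor of order $\log K$.

\begin{lemma}[A martingale confined to a cube]
\label{lem:cube}
Let $V_0,\ldots,V_n$ be a martingale with values in $[-A,A]^K$. Suppose that, given the past, the coordinates of $V_i-V_{i-1}$ are independent, have absolute value at most $h_i$, and have variance $h_i^2/2$, where $h_i$ is predictable. With $\theta:=\log(2K)/(6A)$,
\[
 \E\sum_ih_i^2\leq2A^2,\qquad\E\sum_ih_i^2\,\ind\{\theta h_i\leq1\}\leq CA/\theta.
\]
\end{lemma}

\begin{proof}
The first bound follows from orthogonality of the increments of one coordinate. It implies the second when $K\leq3$, so let $K\geq4$. Put $\Phi(v)=\theta^{-1}\log\sum_je^{\theta v_j}$ and $p_j(v)=e^{\theta v_j}/\sum_le^{\theta v_l}$. On the cube, $p_j\leq(2K)^{1/3}/K\leq1/2$. If $v,v'$ lie in the cube and differ by at most $h$ in each coordinate, then
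\[
 \partial_{jj}\Phi(v')=\theta p_j(v')\big(1-p_j(v')\big)\geq\tfrac\theta2e^{-2\theta h}p_j(v).
\]
Pass from $V_{i-1}$ to $V_i$ one coordinate at a time; this path stays in the cube. The first-order Taylor terms have conditional mean zero by independence. Since $\sum_jp_j=1$,
\[
 \E\big[\Phi(V_i)-\Phi(V_{i-1})\mid\text{past}\big]\geq\tfrac\theta8h_i^2e^{-2\theta h_i}.
\]
The values of $\Phi$ on the cube differ by at most $2A$. Summing gives the second bound with $C=16e^2$.
\end{proof}

\section{Sample complexity of empirical Pareto stationarity}
\label{sec:main}

\begin{theorem}[Upper bounds]
\label{thm:upper}
Let Assumptions~\ref{ass:smooth}--\ref{ass:variance} hold. Use $\gamma_t\equiv\gamma\in(0,1]$, $b_0=\lceil1/\gamma\rceil$, and $b_t=1$ for $t\geq1$. Set $\kappa=22\log M$ for MoCo+ and $\kappa=1/\gamma$ for MoCo. After $T$ exact MGDA steps with $\alpha=L^{-1}\sqrt{\gamma/(8\kappa)}$, a uniformly chosen iterate among $x_0,\ldots,x_{T-1}$ satisfies
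\[
 \E R_S(x_\tau)\leq\frac{20\Delta}{\alpha T}+24\gamma M\sigma^2.
\]
\end{theorem}

\begin{proof}
Let $\zeta_t=\nabla F_{Z_t}-\nabla F_S$. Define $P_0=\zeta_0(x_0)$ and $P_{t+1}=(1-\gamma)P_t+\gamma\zeta_{t+1}(x_{t+1})$. The new noise term has conditional mean zero, so induction gives $\E\|P_t\|_{(2)}^2\leq\gamma M\sigma^2$. The remainder $D_t=Y_t-\nabla F_S(x_t)-P_t$ satisfies $D_0=0$ and $D_{t+1}=(1-\gamma)(D_t+H_t)$, where
\[
 H_t=\begin{cases}\zeta_{t+1}(x_{t+1})-\zeta_{t+1}(x_t)&\text{for MoCo+},\\
 \nabla F_S(x_t)-\nabla F_S(x_{t+1})&\text{for MoCo}.\end{cases}
\]
For MoCo+, $H_t$ has conditional mean zero, and each of its columns has norm at most $2L\alpha\|d_t\|$. Take $q=1+2\log M$, so that $4(q-1)M^{2/q}\leq8e\log M\leq\kappa$. Lemma~\ref{lem:norm} gives
\begin{equation}
 \E\|D_{t+1}\|_{(q)}^2\leq(1-\gamma)\E\|D_t\|_{(q)}^2+\kappa L^2\alpha^2\E\|d_t\|^2.
 \label{eq:drift}
\end{equation}
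For MoCo, $\|H_t\|_{(\infty)}\leq L\alpha\|d_t\|$, and convexity of the square gives \eqref{eq:drift} with $q=\infty$. In both cases $\kappa L^2\alpha^2=\gamma/8$. Summing \eqref{eq:drift} therefore verifies the hypotheses of Lemma~\ref{lem:descent} with $\nu=\gamma M\sigma^2$. All expectations are finite because $S$ and $T$ are finite.
\end{proof}

\begin{theorem}[Lower bounds]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M\geq12$, $L,\Delta,\sigma>0$, and $0<\eps\leq\frac1{10}\min\{\sigma,\sqrt{L\Delta}\}$. There is a problem on $\R$ that satisfies Assumptions~\ref{ass:smooth}--\ref{ass:variance}, whose empirical objectives all equal one convex function, and on which
\begin{equation}
 \Pr\big(R_S(x_t)=4\eps^2\text{ for every iterate }x_t\big)\geq\tfrac12
 \label{eq:failure}
\end{equation}
for every non-conflicting method with budget
\begin{align}
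 N&\leq c\,\frac{ML\Delta\sigma^2}{\eps^4}&&\text{in the case of SMG or MoCo},\label{eq:lower-moco}\\
 N&\leq c\Big(\frac{M\sigma^2}{\eps^2}+\sqrt{M\log M}\,\frac{L\Delta\sigma}{\eps^3}\Big)&&\text{in the case of MoCo+}.\label{eq:lower-mocop}
\end{align}
\end{theorem}

\begin{proof}
\textbf{1. The problem.} Set $x_0=0$ and
\[
 g=2\eps,\qquad K=\lfloor M/12\rfloor,\qquad B=\frac{K\sigma^2}{20g^2}\geq K,\qquad
 \omega=\frac L{2g},\qquad\bar x=\frac\Delta{2g}.
\]
Let $f'(x)=-g$ for $x\leq\bar x$, and $f'(x)=\min\{0,-g+\frac L2(x-\bar x)\}$ for $x>\bar x$. Then $f$ is convex and $(L/2)$-smooth, and $f(0)-\inf f=\Delta/2+g^2/L\leq\Delta$.

A datum $z$ determines $6K$ noise functions $\xi_z^j:\R\to\R$, which we call \emph{channels}.
\begin{itemize}
\item The $5K$ \emph{spike channels} are constant in $x$ and discretize the vector $\eta$ of \eqref{eq:spike}. Using spherical coordinates and inverse distribution functions, write $(U,\vartheta)$ as a continuous function of a uniform point of $[0,1]^5$. Divide this cube into equal subcubes so small that, for a fixed block index, each coordinate of $\eta$ varies by at most $g$ on each subcube. The datum records the block index and the subcube. Its spike channels are the coordinates of $\E[\eta\mid z]$.
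\item The $K$ \emph{wave channels} are $g\cos(\omega x+\varphi_j)$. The datum records the phases $\varphi_j$, which are uniform on $\{0,\pi/2,\pi,3\pi/2\}$ and independent of each other and of $\eta$.
\end{itemize}
There are finitely many data, all equally likely, and they form $S$. Each channel is $(L/2)$-Lipschitz, with mean zero and variance at most $\sigma^2$. For the spike channels, this follows from Lemma~\ref{lem:spike} and Jensen's inequality. For each channel $j$, introduce two objectives with sample losses
\[
 f(x)+\int_0^x\xi_z^j(s)\,ds\qquad\text{and}\qquad f(x)-\int_0^x\xi_z^j(s)\,ds.
\]
Give the remaining $M-12K$ objectives the sample loss $f$. Both assumptions hold, every $f_{S,m}$ equals $f$, and $R_S(x)=4\eps^2$ for $x\leq\bar x$.

\smallskip
\textbf{2. When the method can move.} Halt the method after the first round that produces an iterate above $\bar x$. Pad the run with idle rounds, in which $\delta_t=\gamma_{t+1}=b_{t+1}=0$, up to a deterministic horizon $T$. It suffices to prove $\Pr(x_T>\bar x)\leq1/2$. Attach to each drawn datum its undiscretized vector $\eta$. Let $\cF_t$ be generated by the seed and by $Z_0,\ldots,Z_t$ together with these vectors.

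Let $\bar\xi_t^j$ be the mean of channel $j$ over $Z_t$. Let $e_t^j$ be the result of applying the method's recursion, \eqref{eq:moco} or \eqref{eq:mocop}, to $\bar\xi_t^j$ in place of $\nabla F_{Z_t}$. As long as $x_0,\ldots,x_t\leq\bar x$, the two estimates belonging to channel $j$ are $-g\pm e_t^j$.

Call time $t$ \emph{open} if $|e_t^j|\leq g$ for all $j$. At any other time, some pair of estimates has strictly opposite signs. At an open time, all estimates lie in $[-2g,0]$ and at least one is negative. Thus \eqref{eq:admissible} implies
\begin{equation}
 0\leq\delta_t\leq2g\bar\alpha_t\,\ind\{t\text{ is open}\}\leq4g/L.
 \label{eq:step}
\end{equation}

\smallskip
\textbf{3. The potential, and the bound for SMG and MoCo.} Let $\bar\eta_t$ be the mean of the vectors attached to $Z_t$. Define $v_0=\bar\eta_0$, $v_{t+1}=(1-\gamma_{t+1})v_t+\gamma_{t+1}\bar\eta_{t+1}$, and $\Psi_t=\Psi(v_t)$. On a spike channel, both \eqref{eq:moco} and \eqref{eq:mocop} reduce to this averaging rule. Hence each coordinate of $v_t$ is within $g$ of the corresponding $e_t^j$. At an open time, every block of $v_t$ has norm at most $2\sqrt5g<5g$, so $\Psi_t=B$. Since $\gamma_{t+1}$ and $b_{t+1}$ are $\cF_t$-measurable, Lemma~\ref{lem:spike} gives
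\begin{equation}
 \E\Psi_0\leq64\,\E b_0,\qquad
 \E[\Psi_{t+1}\mid\cF_t]\leq(1-\gamma_{t+1})\Psi_t+64b_{t+1}.
 \label{eq:psi}
\end{equation}
Summing yields $\E\sum_{t<T}\gamma_{t+1}\Psi_t\leq64N$. For SMG and MoCo, \eqref{eq:step} gives $\delta_t\leq4g\gamma_{t+1}\Psi_t/(LB)$. By Markov's inequality,
\[
 \Pr(x_T>\bar x)\leq\frac{512g^2N}{L\Delta B}.
\]
This is at most $1/2$ under \eqref{eq:lower-moco}. The rest of the proof concerns MoCo+.

\smallskip
\textbf{4. There are few epochs.} Write $\Gamma_{s,t}=\prod_{i=s+1}^t(1-\gamma_i)$. An \emph{epoch} starts at the first open time $s$ that is not in an earlier epoch. It consists of all $t\in[s,T]$ with $\Gamma_{s,t}\geq1/2$. Every nonzero step is taken during an epoch. We claim that the number $J$ of epochs satisfies
\begin{equation}
 \E J\leq128N/B.
 \label{eq:epochs}
\end{equation}
Put $\mu_t=1/\Gamma_{s,t}$ if $t$ lies in an epoch that starts at $s$, and $\mu_t=2$ otherwise. Put $\mu_0^-=2$ and $\mu_{t+1}^-=\min\{2,\mu_t/(1-\gamma_{t+1})\}$, interpreted as $2$ if $\gamma_{t+1}=1$. When an epoch starts at $t$, we have $\mu_t^-=2$, $\mu_t=1$ and $\Psi_t=B$. At every other time, $\mu_t^-=\mu_t$. Therefore
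\[
 \mu_t^-\Psi_t=\mu_t\Psi_t+B\,\ind\{\text{an epoch starts at }t\}.
\]
Since $\mu_{t+1}^-$ is $\cF_t$-measurable, \eqref{eq:psi} gives $\E[\mu_{t+1}^-\Psi_{t+1}\mid\cF_t]\leq\mu_t\Psi_t+128b_{t+1}$, and also $\E[\mu_0^-\Psi_0]\leq128\,\E b_0$. Telescoping proves \eqref{eq:epochs}.

\smallskip
\textbf{5. Movement within an epoch.} Collect the $K$ wave channels into vectors, denoted $e_t$ and $\bar\xi_t$ in this step. Define $w_0=0$ and
\[
 w_{t+1}=(1-\gamma_{t+1})\big(w_t+\bar\xi_{t+1}(x_{t+1})-\bar\xi_{t+1}(x_t)\big).
\]
By \eqref{eq:mocop}, $e_t-w_t$ is a convex combination of $\bar\xi_0(x_0),\ldots,\bar\xi_t(x_t)$. Its coordinates thus lie in $[-g,g]$, and $w_t\in[-2g,2g]^K$ at every open time.

Fix the $k$th epoch, if it exists, and condition on the history at its starting time $s$, which is a stopping time. Set $V_s=w_s$ and, for $t<T$ in the epoch,
\[
 V_{t+1}=V_t+\big(\bar\xi_{t+1}(x_{t+1})-\bar\xi_{t+1}(x_t)\big)/\Gamma_{s,t}.
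\]
Then $V_t=w_t/\Gamma_{s,t}$ throughout the epoch. The vector $V_t$ changes only if $\delta_t>0$, and in that case $V_t\in[-4g,4g]^K$. Reveal the $b_{t+1}$ samples of such a round one at a time. Each adds a vector whose coordinates are conditionally independent and centered, with absolute value at most $h_t$ and variance $h_t^2/2$, where
\[
 h_t:=\frac{2g\sin(\omega\delta_t/2)}{b_{t+1}\Gamma_{s,t}}.
\]
Put $h_t=0$ when $\delta_t=0$. By \eqref{eq:step}, $0\leq\omega\delta_t/2\leq1$. Since $\sin u\geq\frac45u$ on $[0,1]$,
\begin{equation}
 L\delta_t/3\leq b_{t+1}h_t\leq4g.
 \label{eq:h}
\end{equation}
Consequently, the sample-by-sample martingale stays in $[-8g,8g]^K$. It has at most $N$ increments, and we pad it with zero increments.

Apply Lemma~\ref{lem:cube} with $A=8g$, $\ell:=\log(2K)$ and $\theta=\ell/(48g)$. Summing over the epochs and using \eqref{eq:epochs}, we obtain
\begin{equation}
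 \E\sum_{t<T}b_{t+1}h_t^2\leq\frac{Cg^2N}B,\qquad
 \E\sum_{t<T}b_{t+1}h_t^2\,\ind\{\theta h_t\leq1\}\leq\frac{Cg^2N}{B\ell}.
 \label{eq:variation}
\end{equation}

\smallskip
\textbf{6. The total distance.} For terms with $\theta h_t\leq1$, use the Cauchy--Schwarz inequality and $\sum_tb_t\leq N$. For the others, use $h_t\leq\theta h_t^2$. Then \eqref{eq:h} and \eqref{eq:variation} give
\[
 L\,\E x_T\leq3\,\E\sum_{t<T}b_{t+1}h_t
 \leq\frac{CgN}{\sqrt{B\ell}}+\frac{Cg\ell N}B
 \leq\frac{CgN}{\sqrt{B\ell}},
\]
because $\ell^3\leq CK\leq CB$. Moreover, $x_T>0$ requires $J\geq1$. Markov's inequality and \eqref{eq:epochs} now yield
\begin{equation}
 \Pr(x_T>\bar x)\leq CN\min\Big\{\frac1B,\ \frac{g^2}{L\Delta\sqrt{B\ell}}\Big\}.
 \label{eq:final}
\end{equation}
Since $B\asymp M\sigma^2/\eps^2$ and $\ell\asymp\log M$, this is at most $1/2$ under \eqref{eq:lower-mocop} when $c$ is small enough.
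\end{proof}

Define the \emph{sample complexity} of a family in Definition~\ref{def:method} as the least budget with which some member achieves $\E R_S\leq\eps^2$ at its output on every problem satisfying the assumptions.

\begin{corollary}[Tight sample complexities]
\label{cor:tight}
Let $M\geq12$ and $0<\eps\leq\frac1{10}\min\{\sigma,\sqrt{L\Delta}\}$. Under Assumptions~\ref{ass:smooth}--\ref{ass:variance}, the sample complexity is
\[
 \Theta\Big(\frac{ML\Delta\sigma^2}{\eps^4}\Big)\ \text{ for SMG and MoCo},\qquad
 \Theta\Big(\frac{M\sigma^2}{\eps^2}+\sqrt{M\log M}\,\frac{L\Delta\sigma}{\eps^3}\Big)\ \text{ for MoCo+}.
\]
Exact MGDA steps attain these orders with parameters that depend only on $M,L,\Delta,\sigma,\eps$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:failure} forces $\E R_S\geq2\eps^2$ at the output, which gives the lower bounds. For MoCo and MoCo+, apply Theorem~\ref{thm:upper} with $\gamma=\eps^2/(48M\sigma^2)$ and $T=\lceil40\Delta/(\alpha\eps^2)\rceil$. The budget is $\lceil1/\gamma\rceil+T$, and \eqref{eq:admissible} holds. For SMG with constant batch size $b$ and $\alpha=1/(2L)$, Lemma~\ref{lem:descent} applies with $D_t=0$ and $\nu=M\sigma^2/b$. Take $b=\lceil48M\sigma^2/\eps^2\rceil$ and $T=\lceil80L\Delta/\eps^2\rceil$. This last upper bound is already contained in \citet[Theorem~1]{chen2026}.
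\end{proof}

\begin{remark}[Where $\sqrt{M\log M}$ comes from]
The error of MoCo+ has two parts. The averaged noise is controlled only by a variance bound, and its maximum over the objectives costs a factor $M$ in mean square. The accumulated gradient differences have bounded increments, and their maximum costs only $\log M$. Tuning produces the geometric mean of the two factors. Measuring both parts in the Frobenius norm charges $M$ twice. The spike and wave channels show that neither of the smaller charges can be reduced.
\end{remark}

\begin{remark}[Scope of the lower bound]
The hard dataset depends on $M,L,\Delta,\sigma,\eps$, but not on the method. Each kind of restriction in Definition~\ref{def:method} has a role. If conflicts are allowed, running STORM on one objective makes $R_S$ small with no dependence on $M$. If steps are unbounded, a method that knows the problem can jump to a minimizer at its first open time. If the estimator may discard outliers after seeing them, logarithmic dependence on $M$ is possible (Appendix~\ref{app:median}).
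\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{Stochastic MGDA.}
The closest work is \citet{chen2026}, whose setting, exact-MGDA algorithms and descent argument we use. Earlier, \citet{zhou2022} showed that applying MGDA directly to stochastic gradients can fail to converge. \citet{zhuo2026} combine a SPIDER estimator with clipped parameter and weight updates, and obtain $\eps^{-3}$ dependence for fixed $M$ under generalized smoothness. \citet{chayti2026} obtain an $\eps^{-4}$ bound whose leading term has no explicit $M$, assuming bounded gradients. These two methods, like the original MoCo and MoCo+, update the objective weights incrementally. They need not satisfy \eqref{eq:admissible}, and Theorem~\ref{thm:lower} makes no claim about them. We know of no earlier matching bounds in $M$ for the recursive estimator \eqref{eq:mocop}.

\paragraph{Lower bounds for one objective.}
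\citet{arjevani2023} prove lower bounds of order $\eps^{-4}$ under bounded variance and $\eps^{-3}$ under mean-square smoothness. Their bounds apply to all stochastic first-order algorithms and use high-dimensional nonconvex functions. Ours apply to a narrower class, hold in dimension one, and grow with $M$. For single-objective finite sums, \citet{peng2026} show that smooth sample losses and mean-square smoothness lead to the same complexity. For non-conflicting MoCo+, the $\eps^{-3}$ terms under these two assumptions differ by a factor $\sqrt{M/\log M}$ (Appendix~\ref{app:mss}).

\paragraph{Probabilistic tools.}
That rare outliers make Chebyshev's inequality essentially sharp for a sample mean is well known; see \citet{catoni2012}. Lemma~\ref{lem:spike} gives a version of this effect that survives adaptive weights. It uses the Newtonian potential, as in the classical proof that Brownian motion is transient. The log-sum-exp function and coordinatewise replacement in Lemma~\ref{lem:cube} are also standard devices.

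\section{Conclusion}
\label{sec:conclusion}

For $M\geq12$ and small $\eps$, Corollary~\ref{cor:tight} determines the sample complexities of non-conflicting SMG, MoCo and MoCo+ up to absolute constants. Within the step limits \eqref{eq:admissible}, neither adaptive tuning nor a different non-conflicting direction improves on exact MGDA with fixed parameters. The lower bounds leave open the cases $2\leq M\leq11$, and MoCo with $\alpha_t$ much larger than $\gamma_{t+1}/L$.

\appendix
\section{Comparison with the previous bounds}
\label{app:comparison}

\begin{table}[ht]
\centering\small
\caption{Dependence on $M$ of the leading term of the sample complexity as $\eps\to0$.}
\label{tab:comparison}
\medskip
\begin{tabular}{llccc}
\toprule
Method&Smoothness&Common factor&\citet{chen2026}&This note (tight)\\
\midrule
SMG&each sample&$L\Delta\sigma^2\eps^{-4}$&$M$&$M$\\
MoCo&each sample&$L\Delta\sigma^2\eps^{-4}$&$M^{3/2}$&$M$\\
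MoCo+&each sample&$L\Delta\sigma\eps^{-3}$&$M$&$\sqrt{M\log M}$\\
MoCo+&mean square&$L\Delta\sigma\eps^{-3}$&not stated&$M$\\
\bottomrule
\end{tabular}
\end{table}

The earlier momentum entries in Table~\ref{tab:comparison} ignore initialization terms and logarithms, which favors those bounds. Let $A_T=\sum_{t<T}\alpha_t$ and let $b$ be the batch size. By their parameter conditions and Jensen's inequality, the right sides of Theorems~4 and~5 of \citet{chen2026} are at least constant multiples of
\[
 \frac\Delta{A_T}+\frac{M^{3/2}L\sigma^2A_T}{bT}
 \qquad\text{and}\qquad
 \frac\Delta{A_T}+\frac{M^2L^2\sigma^2A_T^2}{bT^2},
\]
respectively. Minimizing over $A_T$ and $b\geq1$, with $N\asymp bT$, gives the factors $M^{3/2}$ and $M$.

\section{MoCo+ under mean-square smoothness}
\label{app:mss}

The MoCo+ proof of \citet{chen2026} needs only the following consequence of Assumption~\ref{ass:smooth}:
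\begin{equation}
 \E_z\|\nabla f_{z,m}(x)-\nabla f_{z,m}(x')\|^2\leq L^2\|x-x'\|^2\qquad\text{for all }m,x,x'.
 \label{eq:mss}
\end{equation}
Under this weaker hypothesis, its factor $M$ cannot be improved.

\begin{theorem}[Tight complexity under mean-square smoothness]
\label{thm:mss}
Let $M\geq12$ and $0<\eps\leq\frac1{10}\min\{\sigma,\sqrt{L\Delta}\}$. Under \eqref{eq:mss} and Assumption~\ref{ass:variance}, the sample complexity of non-conflicting MoCo+ is $\Theta(M\sigma^2\eps^{-2}+ML\Delta\sigma\eps^{-3})$.
\end{theorem}

\begin{proof}
Under \eqref{eq:mss}, each $f_{S,m}$ is $L$-smooth, and \eqref{eq:drift} holds with $q=2$ and $\kappa=M$. The proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight} then give the upper bound.

For the lower bound, change only the wave channels in the proof of Theorem~\ref{thm:lower}. Let $Q=4^I$ be the largest power of four with $Q\leq\sqrt{KB}$; note that $Q\leq B$. Multiply each wave channel by an independent amplitude $W$, recorded in the datum, where
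\[
 \Pr(W=4^i)=\tfrac12\,8^{-i}Q^{-1/2}\quad(1\leq i\leq I),\qquad W=0\text{ otherwise}.
\]
The probabilities are rational, so a finite dataset with repetitions realizes them. We have $\E W^2\leq1$ and $\E W\leq1/2$. Hence \eqref{eq:mss} and Assumption~\ref{ass:variance} hold. Steps 2--4 of that proof are unchanged.

For a nonzero step, put $u_t=L\delta_t/(gb_{t+1})$, so that $b_{t+1}u_t\leq4$. Call the step \emph{long} if $u_t\geq32/Q$, and set $\lambda_t=Kb_{t+1}u_t^{3/2}Q^{-1/2}$. We claim that every long step satisfies
\begin{equation}
 \Pr(\delta_t\text{ is the last nonzero step of its epoch}\mid\cF_t)\geq c\min\{1,\lambda_t\}.
 \label{eq:last}
\end{equation}
Whether $t+1$ belongs to the same epoch is determined by $\cF_t$. If it does not, the claim is trivial, so suppose that it does.

On each wave channel, $e_{t+1}^j-(1-\gamma_{t+1})e_t^j$ is a sum of $b_{t+1}$ conditionally independent symmetric terms of the form
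\[
 \frac{gW}{b_{t+1}}\operatorname{Re}(e^{\mathrm i\varphi}\chi),\qquad
 \chi:=e^{\mathrm i\omega x_{t+1}}-(1-\gamma_{t+1})e^{\mathrm i\omega x_t}.
\]
We have both $|\chi|\geq\gamma_{t+1}$ and $|\chi|\geq|e^{\mathrm i\omega\delta_t}-1|-\gamma_{t+1}$. Thus $|\chi|\geq\sin(\omega\delta_t/2)\geq L\delta_t/(5g)$. For at least two of the four phases, the term therefore has absolute value at least $gWu_t/8$. Since $8\leq32/u_t\leq Q$, some possible value of $W$ lies in $[32/u_t,128/u_t]$. Each term thus has absolute value at least $4g$ with probability at least $cu_t^{3/2}Q^{-1/2}$.

There are $Kb_{t+1}$ independent terms in all, so one is this large with probability at least $c\min\{1,\lambda_t\}$. Given all the absolute values and the other signs, at least one of its two equally likely signs makes $|e_{t+1}^j|\geq4g$ on its channel.

Condition now on $\cF_{t+1}$, and fix a wave channel with $|e_{t+1}^j|\geq4g$. Let $\Sigma=\sum_i\gamma_i\bar W_i$, where $i>t+1$ ranges over the epoch and $\bar W_i$ is the mean amplitude of this channel in $Z_i$. Both $\gamma_i$ and the event that $i$ belongs to this epoch are $\cF_{i-1}$-measurable. Also, $\sum_i\gamma_i\leq\log2$. Hence $\E[\Sigma\mid\cF_{t+1}]\leq1/2$, and $\Sigma<1$ with conditional probability at least $1/2$. While the iterate stays fixed, the error follows the plain averaging rule. On $\{\Sigma<1\}$, induction therefore gives
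\[
 |e_i^j|\geq\tfrac12\cdot4g-g\Sigma>g
\]
for every $i>t$ in the epoch, so the method takes no further step in it. This proves \eqref{eq:last}.

Each epoch has at most one last nonzero step. By \eqref{eq:last} and \eqref{eq:epochs},
\[
 \E\sum_{t\text{ long}}\min\{1,\lambda_t\}\leq CN/B.
\]
Split $Lx_T/g=\sum_tb_{t+1}u_t$ into three parts. Steps that are not long contribute at most $32N/Q$. Long steps with $\lambda_t>1$ contribute at most $CN/B\leq CN/Q$ in expectation. By H\"older's inequality and $KB\geq Q^2$, the expected contribution of the remaining steps is at most
\[
 N^{1/3}\Big(\E\sum_{t\text{ long},\ \lambda_t\leq1}b_{t+1}u_t^{3/2}\Big)^{2/3}
 \leq N^{1/3}\Big(\frac{CN\sqrt Q}{KB}\Big)^{2/3}\leq\frac{CN}Q.
\]
Thus \eqref{eq:final} holds with $Q\asymp M\sigma/\eps$ in place of $\sqrt{B\ell}$, which gives the lower bound.
\end{proof}

\section{Exact MGDA with median restarts}
\label{app:median}

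The standard median-of-means device \citep{nemirovsky1983,hsu2016} shows that the restriction on the estimator in Theorem~\ref{thm:lower} cannot be dropped.

\begin{proposition}
Under Assumptions~\ref{ass:smooth}--\ref{ass:variance}, for $0<\eps\leq\min\{\sigma,\sqrt{L\Delta}\}$, there is an estimator with which exact MGDA steps achieve $\E R_S(x_\tau)\leq\eps^2$ using $O\big((\sigma^2\eps^{-2}+L\Delta\sigma\eps^{-3})\log M\big)$ samples.
\end{proposition}

\begin{proof}
Let $k$ be the least odd integer with $k\geq2\log_2M+4$. Put $b=\lceil4320\sigma^2/\eps^2\rceil$ and $n=kb$. At times $0,n,2n,\ldots$, draw $k$ batches of size $b$. For each objective, reset $y_{t,m}$ to the batch gradient whose median distance to the $k$ batch gradients is smallest. At other times, use \eqref{eq:mocop} with $\gamma_t=0$ and one sample.

Let $r_m$ be the median norm of the $k$ batch errors at a restart. A majority of the batch gradients lie within $r_m$ of the true gradient. Hence a majority lie within $2r_m$ of the selected one, and its error is at most $3r_m$. With $s^2=\sigma^2/b$, Chebyshev's inequality gives $\Pr(r_m^2>v)\leq(4s^2/v)^{k/2}$ for $v\geq s^2$. Therefore
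\[
 \E\max_mr_m^2\leq8s^2+M\int_{8s^2}^\infty(4s^2/v)^{k/2}\,dv\leq10s^2.
\]
Let $P_t$ be the error at the latest restart, and let $D_t$ be the error accumulated since then. As in Theorem~\ref{thm:upper}, Lemma~\ref{lem:norm} gives $\sum_{t<T}\E\|D_t\|_{(\infty)}^2\leq n\kappa L^2\alpha^2\sum_{t<T}\E\|d_t\|^2$ with $\kappa=22\log M$. Apply Lemma~\ref{lem:descent} with $\nu=90s^2$, $\alpha=1/(L\sqrt{8n\kappa})$ and $T=\lceil40\Delta/(\alpha\eps^2)\rceil$. The method uses at most $n+2T$ samples.
\end{proof}

\end{document}
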